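# The number of random bits needed by sequential splitting for equilibrium problems with partially Hölder components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly pseudomonotone equilibrium problems whose bifunction is a sum of $m$ components. One component is of Lipschitz type, and the others are $\tau$-Hölder continuous in their second variable only. For $m=3$ this class falls under the statement of a convergence theorem of Hai and Thuong, and we show that the theorem fails on it. We then consider all methods that solve one component subproblem at a time, always formed at the current iterate, with adaptive order, adaptive step sizes and arbitrary output. For $m\ge3$ and normalized constants, such a method needs at least of order $\varepsilon^{-(4-2\tau)/\tau}\log(m-1)$ random bits to reach accuracy $\varepsilon$, however many subproblems it solves. A randomized algorithm attains this order. For that algorithm with vanishing, non-summable steps, we also characterize the random orders that give convergence on the whole class.

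**Mathematics Subject Classification (2010):** 90C33, 65K15, 68Q25.

**Keywords:** Equilibrium problem, splitting algorithm, partial Hölder continuity, lower bound, random bits.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [3] is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \qquad EP(f,C)$$

When $f$ is a sum of simpler bifunctions, a splitting method works with one of them at a time. Anh and Hai [1] proved strong convergence of such a method for two components and a strongly pseudomonotone sum. A subgradient variant is given in [5]. Hai and Thuong [7] passed to $f=f_1+f_2+f_3$ with the iteration

$$\begin{aligned}
\bar x^k&=\operatorname{argmin}\{\lambda_kf_1(x^k,y)+\tfrac12\|y-x^k\|^2:y\in C\},\\
\tilde x^k&=\operatorname{argmin}\{\lambda_kf_2(\bar x^k,y)+\tfrac12\|y-\bar x^k\|^2:y\in C\},\\
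x^{k+1}&=\operatorname{argmin}\{\lambda_kf_3(\tilde x^k,y)+\tfrac12\|y-\tilde x^k\|^2:y\in C\}.
\end{aligned}\tag{1.1}$$

Their Theorem 3.2 asserts strong convergence when $f_1$ is of Lipschitz type and each of $f_2,f_3$ is Hölder continuous in at least one of its two variables. However, estimate (3.16) in their proof uses Hölder continuity of $f_3$ in the *first* variable. This paper treats the other case that their statement admits.

In that case the assertion is false (Example 4.1). One may hope to recover it with a better order of the components, adaptive step sizes or averaging. Our main result rules out every deterministic repair of this kind and measures how much randomness is required. Take $m\ge3$ components, of which $f_2,\dots,f_m$ are $\tau$-Hölder in the second variable, and normalize the constants as in Section 3. Among methods that form each subproblem at the current iterate, the least worst-case expected number of fair bits needed for accuracy $\varepsilon<1/64$ lies between

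$$\frac1{64}\Big(\frac1{16\varepsilon}\Big)^{q}\log_2(m-1)\quad\text{and}\quad 2\Big\lceil\Big(\frac{60}{\varepsilon}\Big)^{q}\Big\rceil\lceil\log_2(m-1)\rceil,\qquad q=\frac{4-2\tau}{\tau}.$$

The lower bound places no limit on the number of subproblems. For $m=2$ no random bits are needed, so the obstruction begins exactly at three components. We also prove two deterministic repairs of (1.1). One assumes that $f_2$ and $f_3$ are monotone. The other keeps the earlier point $\bar x^k$ as the first argument of $f_3$.

The closest lower bounds known to us answer different questions. Ryu [12] showed that three monotone operators admit no resolvent splitting without lifting. This concerns fixed-point encodings and does not exclude methods with vanishing steps. Rajput, Lee and Papailiopoulos [11] and Cha, Lee and Yun [4] bound the speed of constant-step incremental gradient methods under arbitrary permutations. Their components are smooth, and their bounds tend to zero as the number of passes grows. Our bound on the error depends only on the number of random bits.

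The proof uses three known ideas: the halving argument of online prediction [8], Nemirovski's shifted maximum of coordinates [9], and the storage of information in the iterate, as in lower bounds for stochastic convex optimization [13]. Choosing a component at random is also classical, see [2].

Section 2 collects definitions and elementary lemmas. Section 3 contains the lower bound, the matching algorithm and the two repairs. Section 4 gives two explicit counterexamples, the second with smooth components.

## 2. Preliminaries

All bifunctions below vanish on the diagonal, and $P_C$ is the projection onto $C$. For $\tau\in(0,1]$ we put

$$p=\frac2{2-\tau}\in(1,2],\qquad q=\frac{4-2\tau}{\tau}\ge2,\qquad\text{so that}\quad p-1=\frac{p\tau}2=\frac2q .$$

**Definition 2.1.** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$. It is *$\gamma$-strongly monotone* if this sum is at most $-\gamma\|x-y\|^2$. It is *$\gamma$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$.

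**Definition 2.2.** [1, 7] A bifunction $f$ is of *$Q$-Lipschitz type* if
$$|f(x,y)+f(y,z)-f(x,z)|\le Q\|x-y\|\,\|y-z\|\quad\text{for all }x,y,z\in C.$$

**Definition 2.3.** [1, 7] A bifunction $f$ is *partially $\tau$-Hölder continuous* with constant $\Lambda$ if at least one of the following holds on $C$:

(i) $|f(x,y)-f(z,y)|\le\Lambda\|x-z\|^\tau$;

(ii) $|f(x,y)-f(x,z)|\le\Lambda\|y-z\|^\tau$.

We shall use three standard facts.

**Lemma 2.4.** *Let $\phi:C\to\mathbb R$ be convex and lower semicontinuous, let $x\in C$ and $\lambda>0$, and let $x^+$ minimize $\lambda\phi+\frac12\|\cdot-x\|^2$ over $C$. Then*
$$\|x^+-y\|^2\le\|x-y\|^2-\|x^+-x\|^2+2\lambda(\phi(y)-\phi(x^+))\quad\text{for all }y\in C.\tag{2.1}$$
*If $\phi$ is $\tau$-Hölder with constant $\Lambda$, then*
$$\|x^+-x\|^2\le(\lambda\Lambda)^p,\qquad\lambda|\phi(x^+)-\phi(x)|\le(\lambda\Lambda)^p.\tag{2.2}$$

*Proof.* The minimized function is 1-strongly convex, which gives (2.1). Taking $y=x$ gives $\|x^+-x\|^2\le\lambda\Lambda\|x^+-x\|^\tau$, and (2.2) follows. □

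**Lemma 2.5.** *Let $c>0$, $\lambda_k>0$ and $\sum\lambda_k=\infty$. If real numbers $u_k$ satisfy $(1+c\lambda_k)u_k\le u_{k-1}+o(\lambda_k)$, then $\limsup u_k\le0$.*

*Proof.* For every $\eta>0$ we eventually have $(1+c\lambda_k)(u_k-\eta)\le u_{k-1}-\eta$. Moreover $\prod(1+c\lambda_k)=\infty$. □

**Lemma 2.6.** [6] *If $C$ is compact and $f$ is continuous and convex in its second variable, then $EP(f,C)$ has a solution.*

## 3. Sequential splitting with random bits

Let $f=f_1+\dots+f_m$. Write $I=\{2,\dots,m\}$ and $n=m-1$.

**Assumption 1.**

**A.1** Each $f_i(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is hemicontinuous.

**A.2** The bifunction $f$ is $\gamma$-strongly pseudomonotone, and $EP(f,C)$ has a solution $x^*$, necessarily unique.

**A.3** The component $f_1$ is of $Q$-Lipschitz type. Each $f_i$, $i\in I$, satisfies condition (ii) of Definition 2.3 with constant $L/n$.

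For $m=3$ these conditions imply the hypotheses on the bifunctions in [7, Theorem 3.2].

Let $\mathcal P(m,\tau)$ be the class of problems, each with a starting point $x^0\in C$, that satisfy Assumption 1 with
$$\gamma=1,\qquad Q=2,\qquad L=3,\qquad\|x^0-x^*\|\le1.$$
Replacing $f_i(x,y)$ by $\gamma R^2f_i(x/R,y/R)$ changes these four constants to $\gamma$, $2\gamma$, $3\gamma R^{2-\tau}$ and $R$, and multiplies all errors by $R$.

**Algorithm 3.1.** (General sequential splitting method)

**Step 0.** The method is given $m$, $\tau$, $C$, $x^0$, $f_1$ and a tape of independent fair bits. Set $k=1$.

**Step 1.** Read finitely many new bits, possibly none. Either stop and return a point of $H$, or choose $i_k\in\{1,\dots,m\}$ and $\lambda_k>0$.

**Step 2.** Receive the whole function $f_{i_k}(x^{k-1},\cdot)$ and set
$$x^k=\operatorname{argmin}\{\lambda_kf_{i_k}(x^{k-1},y)+\tfrac12\|y-x^{k-1}\|^2:y\in C\}.$$
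Increase $k$ by one and return to Step 1.

Every decision, including whether to read another bit, may be any function of the initial data, the bits already read and the functions already received. A step with $i_k\in I$ is called a *Hölder step*.

The method has *accuracy $\varepsilon$* if, on every problem in $\mathcal P(m,\tau)$, it returns a point within distance $\varepsilon$ of $x^*$ with probability at least $3/4$.

**Theorem 3.2.** *Let $m\ge3$ and $\tau\in(0,1]$.*

(a) *If a method of the form of Algorithm 3.1 has accuracy $\varepsilon\in(0,1/64)$, then on some problem in $\mathcal P(m,\tau)$ the expected number of bits it reads is at least*
$$\tfrac1{64}(16\varepsilon)^{-q}\log_2(m-1).$$

(b) *If such a method reads no bits and never stops, then on some problem in $\mathcal P(m,\tau)$ its iterates do not converge to $x^*$, even weakly.*

*In both cases $C$ can be taken bounded, and $f$ continuous and strongly monotone.*

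We need two constructions. The first makes the iterate record the past Hölder steps, so that the decomposition of $f$ can depend on them.

Let $K\subset\mathbb R^\ell$ be closed and convex, with $0\in K$ and $\|z\|\le1/2$ on $K$. A *history* is a finite, possibly empty, list $v=((j_1,z_1),\dots,(j_r,z_r))$ with $j_l\in I$ and $z_l\in K$.

**Lemma 3.3.** *Let $n\ge2$, and let $h$ be a continuous monotone bifunction on $K$. Suppose that for every history $v$ we have $h=\sum_{i\in I}h_i^v$, where each bifunction $h_i^v$ is convex and $\tau$-Hölder with constant $2/n$ in its second variable. Then there is a problem in $\mathcal P(m,\tau)$ on a bounded set $C=K\times D$, with $f$ continuous and 1-strongly monotone, that has the following properties.*

1. *Its solution is $(z^*,0)$, where $z^*$ solves the equilibrium problem for $\langle z,z'-z\rangle+h(z,z')$ on $K$.*
2. *The $K$-part of $x^0$ is $0$. A step of size $\lambda$ with $f_1$ maps the $K$-part $z$ to $P_K((1-\lambda)z)$.*
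3. *In any run of Algorithm 3.1, the function received at a Hölder step with index $i$ from $x=(z,u)$ is*
$$(z',u')\mapsto h_i^v(z,z')-\tfrac1n\langle g_i(x),u'-u\rangle.\tag{3.1}$$
*Here $v$ lists the indices of the earlier Hölder steps and the $K$-parts of the points from which they were taken.*

*The objects $C$, $x^0$, $f_1$ and $g_i$ depend only on $K$ and $n$.*

*Proof.* Let $U$ be the space of square-summable sequences $u=(u_0,u_1,\dots)$ with $u_0\in\mathbb C$ and $u_l\in\mathbb C^{\ell+1}$ for $l\ge1$, regarded as a real Hilbert space. Let $D$ be its closed ball of radius $1/2$ about $0$. Let $\zeta_i$, $i\in I$, be the $n$-th roots of unity.

We say that $u$ *records* the history $v=((j_l,z_l))_{l\le r}$ if $u_0\ne0$ and
$$u_l=t_l\,u_0\,\zeta_{j_l}(1,z_l)\ \text{ with some }t_l>0\quad(1\le l\le r),\qquad u_l=0\quad(l>r).$$
The first entry of $u_l/u_0$ determines $t_l$ and $j_l$, and the other entries then determine $z_l$. Hence $u$ records at most one history. Multiplying $u$ by a nonzero complex number does not change that history.

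Let $x=(z,u)\in K\times D$. If $u$ records a history $v$ of length $r$, let $g_i(x)\in U$ have $u_0\zeta_i(1,z)$ in position $r+1$ and zeros elsewhere. Otherwise let $v$ be empty and $g_i(x)=0$. In both cases $\|g_i(x)\|\le1$ and $\sum_{i\in I}g_i(x)=0$.

For $i\in I$ define $f_i(x,\cdot)$ by (3.1). With $\omega=1+\sqrt{-1}$ and $y=(z',u')$, put
$$f_1(x,y)=\langle z,z'-z\rangle+\langle\omega u,u'-u\rangle,\qquad x^0=\big(0,(\tfrac12,0,0,\dots)\big).$$
The bifunction $f_1$ is of $\sqrt2$-Lipschitz type and is 1-strongly monotone. Since $D$ has diameter 1, each $f_i$, $i\in I$, satisfies (ii) with constant $3/n$.

The sum is $f(x,y)=f_1(x,y)+h(z,z')$. It is continuous and 1-strongly monotone. The point $z^*$ exists by Lemma 2.6, the pair $(z^*,0)$ solves $EP(f,C)$, and its distance from $x^0$ is less than 1.

Every subproblem separates into a $K$-part and a $D$-part, and property 2 follows. The projection $P_D$ multiplies a vector by a positive number. A step with $f_1$ therefore replaces $u$ by a positive multiple of $(1-\lambda\omega)u$. Since $\omega$ is not real, $1-\lambda\omega\ne0$, so the recorded history is preserved.

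A Hölder step replaces $u$ by a positive multiple of $u+\frac\lambda ng_i(x)$, which appends $(i,z)$ to the recorded history. The starting point records the empty history, so property 3 follows by induction. □

The second construction gives monotone bifunctions whose solutions cannot be located from a few functions $h(z,\cdot)$. The shifts in (3.2) are Nemirovski's device [9].

**Lemma 3.4.** *For each integer $d\ge1$ there are a set $K$ as above and a finite family $(h_\theta)$ of continuous monotone bifunctions on $K$, convex and $\tau$-Hölder with constant 1 in the second variable, with the following property. Let $z_\theta$ solve the equilibrium problem for $\langle z,z'-z\rangle+h_\theta(z,z')$. A deterministic procedure that makes at most $d$ calls to the oracle $z\mapsto h_\theta(z,\cdot)$ returns a point at distance less than $\frac1{16}(16d)^{-1/q}$ from $z_\theta$ for at most one quarter of the parameters $\theta$.*

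*Proof.* Put $b=48d^2$, $\eta=1/(8d)$ and $\delta=(16d)^{-1/(2-\tau)}$, so that $d\delta^2=\delta^\tau/16$. Let $K$ be the set of nonnegative $2d\times b$ matrices whose row sums are at most $\delta$. On $K$ we have $\|z\|^2\le2d\delta^2\le1/8$.

For $\theta\in\{1,\dots,b\}^{2d}$ put $\pi_j(z)=z_{j,\theta_j}/\delta$ and
$$\varphi_0=1,\qquad\varphi_j(z)=\min\{\varphi_{j-1}(z),\ \pi_j(z)+j\eta\},\tag{3.2}$$
$$h_\theta(z,z')=\delta^\tau\sum_{j=1}^{2d}\big(\varphi_{j-1}(z)-\varphi_j(z)\big)\big(\varphi_j(z)-\varphi_j(z')\big).\tag{3.3}$$
Each $\varphi_j$ is concave, takes values in $[0,1]$ and satisfies
$$|\varphi_j(z')-\varphi_j(z'')|\le\min\{1,\|z'-z''\|/\delta\}\le\delta^{-\tau}\|z'-z''\|^\tau.$$
The weights $\varphi_{j-1}(z)-\varphi_j(z)$ are nonnegative and sum to at most 1. This proves convexity and the Hölder bound. Continuity is clear.

For real numbers $c_0=0,c_1,\dots,c_{2d}$ we have
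$$\sum_j(c_j-c_{j-1})c_j\ge\tfrac12\sum_j(c_j^2-c_{j-1}^2)=\tfrac12c_{2d}^2.\tag{3.4}$$
With $c_j=\varphi_j(z)-\varphi_j(z')$, this gives $h_\theta(z,z')+h_\theta(z',z)\le0$.

Next we locate $z_\theta$. Let $z'$ have entry $\delta$ at each position $(j,\theta_j)$ and zeros elsewhere. Then $\varphi_j(z')=1$ for all $j$, and $\langle z_\theta,z'-z_\theta\rangle\le\|z'\|^2/4=\delta^\tau/32$. Using (3.4) with $c_j=1-\varphi_j(z_\theta)$, we get
$$0\le\langle z_\theta,z'-z_\theta\rangle+h_\theta(z_\theta,z')\le\frac{\delta^\tau}{32}-\frac{\delta^\tau}2\big(1-\varphi_{2d}(z_\theta)\big)^2.$$
Thus $\varphi_{2d}(z_\theta)\ge3/4$. Since $j\eta\le1/4$,
$$\pi_j(z_\theta)\ge\tfrac12\quad\text{for all }j.\tag{3.5}$$

If $\pi_j(z)\le\eta$, then $\varphi_j(z)\le(j+1)\eta\le\pi_l(z)+l\eta$ for every $l>j$. In that case all terms of (3.3) after the $j$-th vanish.

Let $\theta$ be uniformly distributed. Consider a modified run in which the $j$-th call, at a point $z^j$, is answered with only the first $j$ terms of (3.3). In this run $z^j$ depends only on $\theta_1,\dots,\theta_{j-1}$. By Markov's inequality, the probability that this call is made and $\pi_j(z^j)>\eta$ is at most $1/(b\eta)=8d/b$.

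We may assume that the output $\hat z$ lies in $K$, since projection does not increase the error. In the modified run it depends only on $\theta_1,\dots,\theta_d$. So for each $j>d$, the probability of an output with $\pi_j(\hat z)>1/4$ is at most $4/b$.

These exceptional events have total probability at most $(8d^2+4d)/b\le1/4$. Outside them the modified run is the true run. By (3.5), its output, if there is one, satisfies
$$\|\hat z-z_\theta\|\ge\frac{\sqrt d\,\delta}4=\frac1{16}(16d)^{-1/q}.\qquad\square$$

*Proof of Theorem 3.2.* Fix $d\ge1$ and take $K$ and $h_\theta$ from Lemma 3.4. Take $C$, $x^0$, $f_1$ and $g_i$ from Lemma 3.3, and put $\nu=\lfloor n/2\rfloor$. At every point we shall assign $h_\theta$ to the components that the method is least likely to choose next.

*The predictor.* A *transcript* is a list $T=((j_1,a_1),\dots,(j_r,a_r))$, where $j_l\in I$ and $a_l$ is a continuous convex function on $K$. Given $T$ and a tape, run the method and answer its $l$-th Hölder step, $l\le r$, by (3.1) with $a_l(z')$ in place of $h_i^v(z,z')$.

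Let $\Omega(T,i)$ be the set of tapes for which the first $r+1$ Hölder indices chosen in this run are $j_1,\dots,j_r,i$. It is a union of cylinders, hence measurable. Let $J(T)\subset I$ consist of the $\nu$ indices with the largest values of $\mathbb P(\Omega(T,i))$, ties being broken by index. The map $J$ does not depend on $\theta$.

*The problems.* For each $\theta$ we attach a transcript $T_\theta(v)$ and bifunctions $h_i^v$ to each history $v$, by induction on its length. The empty history has the empty transcript. Given $T_\theta(v)$, put
$$h_i^v=\begin{cases}0,&i\in J(T_\theta(v)),\\ h_\theta/(n-\nu),&i\notin J(T_\theta(v)).\end{cases}$$
When $(j,z)$ is appended to $v$, append $(j,h_j^v(z,\cdot))$ to $T_\theta(v)$.

We have $\sum_ih_i^v=h_\theta$ and $1/(n-\nu)\le2/n$. Lemma 3.3 therefore gives a problem $\Pi_\theta\in\mathcal P(m,\tau)$ with solution $(z_\theta,0)$.

*Counting bits.* Consider a run on $\Pi_\theta$. Let $j_l$ be the index of its $l$-th Hölder step, and let $T_l$ be the transcript attached to the history of its first $l$ Hölder steps. Call the $l$-th Hölder step a *miss* if $j_l\notin J(T_{l-1})$.

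Put $\Omega_l=\Omega(T_{l-1},j_l)$, and let $\Omega_0$ be the set of all tapes. The sets $\Omega(T_{l-1},i)$, $i\in I$, are disjoint subsets of $\Omega_{l-1}$. At a miss, $\nu$ of the other sets are at least as probable as $\Omega_l$, so
$$\mathbb P(\Omega_l)\le\mathbb P(\Omega_{l-1})/(\nu+1).$$

Suppose that $S$ bits have been read when $j_l$ is chosen. By property 3 of Lemma 3.3, every tape that begins with these bits belongs to $\Omega_l$. If $M$ of the first $l$ Hölder steps are misses, then $2^{-S}\le\mathbb P(\Omega_l)\le(\nu+1)^{-M}$. Since $\nu+1\ge(n+1)/2\ge\sqrt n$, we obtain
$$S\ge\tfrac12M\log_2n.\tag{3.6}$$

*Simulation.* For a fixed tape, the run on $\Pi_\theta$ can be reproduced by a deterministic procedure that does not know $\theta$. The procedure keeps the current transcript $T$. At a Hölder step from $(z,u)$ with index in $J(T)$, it uses the zero function for $h_i^v(z,\cdot)$. At a miss it calls the oracle for $h_\theta(z,\cdot)$. It thus makes exactly one call per miss.

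To prove (a), let $X=\frac1{16}(16\varepsilon)^{-q}$ and $d=\lceil X\rceil-1$. Since $\varepsilon<1/64$ and $q\ge2$, we have $1\le d<X$. Hence $\varepsilon<\frac1{16}(16d)^{-1/q}$.

Abort the simulation if it needs more than $d$ calls, and let it return the $\mathbb R^\ell$-part of the method's output. By Lemma 3.4, for every tape the method succeeds with at most $d$ misses for at most a quarter of the $\theta$. Averaging over tapes, we find a $\theta$ for which success with at most $d$ misses has probability at most $1/4$.

On this problem the method makes at least $d+1\ge X$ misses with probability at least $1/2$. By (3.6), the expected number of bits is at least $\frac14X\log_2n$, which proves (a).

For (b) take $d=1$. By (3.6) there are no misses, so the iterates are the same on all problems $\Pi_\theta$. By (3.5) the solutions of these problems are not all equal. □

The following algorithm shows that the bound is sharp. It alternates $f_1$ with a single Hölder component, so for $m=2$ it is the sequential algorithm of [1].

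**Algorithm 3.5.** (Randomized sequential splitting)

**Step 0.** Choose numbers $\lambda_k\in(0,1]$ and a random sequence $j_1,j_2,\dots$ in $I$ whose law does not depend on the problem. Set $k=1$.

**Step 1.** Compute
$$\begin{aligned}
\bar x^k&=\operatorname{argmin}\{\lambda_kf_1(x^{k-1},y)+\tfrac12\|y-x^{k-1}\|^2:y\in C\},\\
x^k&=\operatorname{argmin}\{n\lambda_kf_{j_k}(\bar x^k,y)+\tfrac12\|y-\bar x^k\|^2:y\in C\}.
\end{aligned}$$

**Step 2.** Increase $k$ by one and return to Step 1.

We measure how predictable the order is by
$$\Delta_k=\sum_{i\in I}\Big|\mathbb P(j_k=i\mid j_1,\dots,j_{k-1})-\frac1n\Big|,\qquad\beta_k=\mathbb E\Delta_k,$$
and by the running averages
$$B_0=0,\qquad B_k=(1-\lambda_k)B_{k-1}+\lambda_k\beta_k.$$

**Theorem 3.6.** (a) *Let $m\ge2$, let the $j_k$ be independent and uniform, and let $\lambda_k=4/(k+31)$. On every problem in $\mathcal P(m,\tau)$,*
$$\mathbb E\|x^N-x^*\|^2\le900\,N^{-2/q}.$$
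*Hence accuracy $\varepsilon$ is attained with an expected number of bits at most $2\lceil(60/\varepsilon)^q\rceil\lceil\log_2(m-1)\rceil$.*

(b) *Let $m\ge3$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. If $B_k\to0$, then $\mathbb E\|x^k-x^*\|^2\to0$ on every problem satisfying Assumption 1. If $B_k\not\to0$, then on some problem in $\mathcal P(m,\tau)$ the iterates do not converge to $x^*$ in probability.*

*Proof.* Put $r_k=\|\bar x^k-x^*\|$ and $A_k=\mathbb E\|x^k-x^*\|^2$. Each iterate takes finitely many values, so all expectations are finite. By (2.1) and the Lipschitz-type condition,
$$\begin{aligned}
r_k^2&\le\|x^{k-1}-x^*\|^2-\|\bar x^k-x^{k-1}\|^2+2\lambda_kf_1(\bar x^k,x^*)+2\lambda_kQ\|\bar x^k-x^{k-1}\|r_k\\
&\le\|x^{k-1}-x^*\|^2+2\lambda_kf_1(\bar x^k,x^*)+Q^2\lambda_k^2r_k^2.
\end{aligned}$$
By (2.1) and (2.2),
$$\|x^k-x^*\|^2\le r_k^2+2n\lambda_kf_{j_k}(\bar x^k,x^*)+2(L\lambda_k)^p.$$
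The point $\bar x^k$ is determined by $j_1,\dots,j_{k-1}$, and $n|f_i(\bar x^k,x^*)|\le Lr_k^\tau$ for $i\in I$. Hence
$$\mathbb E\big[nf_{j_k}(\bar x^k,x^*)\mid j_1,\dots,j_{k-1}\big]\le\sum_{i\in I}f_i(\bar x^k,x^*)+L\Delta_kr_k^\tau.$$
By A.2 we have $f(\bar x^k,x^*)\le-\gamma r_k^2$. Combining these inequalities gives
$$A_k\le A_{k-1}-\lambda_k(2\gamma-Q^2\lambda_k)\mathbb Er_k^2+2L\lambda_k\mathbb E[\Delta_kr_k^\tau]+2(L\lambda_k)^p.$$

Let $c=\sup_{r\ge0}(2Lr^\tau-\gamma r^2/4)$. Since $\Delta_k\le2$, we have $2L\Delta_kr_k^\tau\le\gamma r_k^2/2+c\Delta_k$. Also $\mathbb Er_k^2\ge A_k/2-(L\lambda_k)^p$ by (2.2). Therefore, whenever $\lambda_k\le\min\{\gamma/(2Q^2),1/\gamma\}$,
$$(1+\gamma\lambda_k/2)A_k\le A_{k-1}+c\lambda_k\beta_k+3(L\lambda_k)^p.\tag{3.7}$$

(a) Here $\beta_k=0$ and $\lambda_k\le1/8$. With $t=k+31$, inequality (3.7) gives $(1+2/t)A_k\le A_{k-1}+432\,t^{-p}$. Multiplying by $t(t+1)$, we obtain
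$$(t+1)(t+2)A_k\le t(t+1)A_{k-1}+864\,t^{2-p}.$$
Summing over $k\le N$ and using $A_0\le1$ yields
$$A_N\le1056(N+31)^{-2}+864(N+31)^{1-p}\le900\,N^{-2/q}.$$
For $N=\lceil(60/\varepsilon)^q\rceil$ this is at most $\varepsilon^2/4$, and Markov's inequality gives accuracy $\varepsilon$. Rejection sampling produces each $j_k$ from at most $2\lceil\log_2n\rceil$ bits on average.

(b) Suppose that $B_k\to0$. Since $\lambda_k\beta_k=B_k-B_{k-1}+\lambda_kB_{k-1}$, inequality (3.7) shows that $u_k=A_k-cB_k$ satisfies, for large $k$,
$$(1+\gamma\lambda_k/2)u_k\le u_{k-1}+c\lambda_kB_{k-1}+3(L\lambda_k)^p.$$
The last two terms are $o(\lambda_k)$, so Lemma 2.5 gives $A_k\to0$.

For the converse, apply Lemma 3.3 with $K=[-\frac12,\frac12]$ and $h=0$. For a history $v$, let $(\rho_i)_{i\in I}$ be the conditional law of the next index given the indices in $v$. If those indices have probability zero, take the uniform law. Let $\sigma_i$ be the sign of $\rho_i-1/n$, let $\bar\sigma$ be the mean of the $\sigma_i$, and put
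$$s_i(v)=\tfrac14(\sigma_i-\bar\sigma),\qquad h_i^v(z,z')=-\tfrac1ns_i(v)(z'-z).$$
Then $|s_i(v)|\le1/2$, $\sum_is_i(v)=0$ and $\sum_i\rho_is_i(v)=\frac14\sum_i|\rho_i-1/n|$.

The solution of the resulting problem is $0$. The $K$-parts of the iterates satisfy
$$z^k=(1-\lambda_k)z^{k-1}+\lambda_ks_{j_k}(v),$$
where $v$ is the history before iteration $k$. Thus $\mathbb Ez^k=B_k/4$. Since the $z^k$ are bounded, convergence to $0$ in probability would force $B_k\to0$. □

**Corollary 3.7.** *In the setting of Theorem 3.6(b), call an order reliable if Algorithm 3.5 converges to $x^*$ in probability on every problem satisfying Assumption 1.*

(a) *A stationary order is reliable if and only if it is independent and uniform.*

(b) *For $\lambda_k=1/k$, an order is reliable if and only if the Shannon entropy of $(j_1,\dots,j_k)$ is $k\log_2(m-1)-o(k)$.*

*Proof.* (a) By stationarity and Jensen's inequality, $\beta_k$ is nondecreasing. Hence $B_k\to\sup_l\beta_l$. This limit is zero exactly when all conditional laws are uniform.

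(b) Here $B_k=\frac1k\sum_{l\le k}\beta_l$. On the probability simplex consider the $\ell_1$-distance to the uniform law, and $\log_2n$ minus the entropy. Both functions are continuous, nonnegative and zero only at the uniform law. So for every $\eta>0$, each is at most $\eta$ plus a constant multiple of the other. Apply this to the conditional laws and use the chain rule for entropy. □

We now give the two deterministic repairs of (1.1).

**Proposition 3.8.** *Let $m=3$, let Assumption 1 hold, and let $\lambda_k\to0$ and $\sum\lambda_k=\infty$. The iterates of (1.1) converge strongly to $x^*$ in each of the following cases:*

(a) *$f_2$ and $f_3$ are monotone;*

(b) *$f_3(\tilde x^k,y)$ is replaced by $f_3(\bar x^k,y)$ in the third subproblem.*

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $r=\|\bar x-x^*\|$. Let $\hat x=\tilde x$ in case (a) and $\hat x=\bar x$ in case (b). Put
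$$F(y)=f_1(\bar x,y)+f_2(\bar x,y)+f_3(\hat x,y).$$
The implied constants below depend only on $\gamma$, $Q$, $L$ and $\tau$.

By (2.2), the mutual distances of $\bar x,\tilde x,x^+$ are $O(\lambda^{p/2})$. Hence $f_2(\bar x,\tilde x)$ and $f_3(\hat x,x^+)$ are $O(\lambda^{p-1})$. Adding the three inequalities (2.1), we get for all $y\in C$
$$\|x^+-y\|^2\le\|x-y\|^2-\|\bar x-x\|^2+2\lambda Q\|\bar x-x\|\,\|\bar x-y\|+2\lambda F(y)+O(\lambda^p).\tag{3.8}$$

Take $y=\bar x+t(x^*-\bar x)$, with $t=\gamma/(2\gamma+2Q)$ in case (a) and $t=1$ in case (b). We claim that
$$F(y)\le-\tfrac12\gamma tr^2+O(\lambda^{p-1}).\tag{3.9}$$
In case (b) this follows from $F(x^*)=f(\bar x,x^*)$. In case (a), monotonicity, condition (ii) and the inequality $f_1(\bar x,y)+f_1(y,\bar x)\le Qt^2r^2$ give
$$F(y)\le-f(y,\bar x)+Qt^2r^2+O(\lambda^{p-1}).$$
By convexity $0\le(1-t)f(y,\bar x)+tf(y,x^*)$, while $f(y,x^*)\le-\gamma(1-t)^2r^2$. Thus $f(y,\bar x)\ge\gamma t(1-t)r^2$, and (3.9) follows.

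Now use the identity
$$\|w-y\|^2=t\|w-x^*\|^2+(1-t)\|w-\bar x\|^2-t(1-t)r^2$$
for $w=x^+$ and $w=x$ in (3.8). Dividing by $t$ and completing the square, we obtain
$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\lambda(\gamma-Q^2\lambda)r^2+O(\lambda^p).$$
Since $r^2\ge\frac12\|x^+-x^*\|^2-O(\lambda^p)$, Lemma 2.5 applies with $c=\gamma/4$. □

**Remark 3.9.** (a) Theorem 3.2 depends on the rule that the first argument of each subproblem is the current iterate, as it is in (1.1). By Proposition 3.8(b), it does not extend to methods that may evaluate two Hölder components at the same first argument.

(b) Components of the form $g(y)-g(x)$ are monotone. If $f_2$ and $f_3$ both have this form and Assumption 1 holds, then the conclusion of [7, Theorem 3.2] is valid.

(c) The components in the proof of Theorem 3.2 may be discontinuous in the first variable, as the hypotheses of [7] allow. Example 4.2 shows that in infinite dimensions even smoothness does not rescue any fixed deterministic schedule.

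## 4. Examples

**Example 4.1.** (*One problem on which every ordering of the cycle fails*)

Let $C=[0,1]^3$, write $x=(z,s,t)$, and put
$$G(x)=\begin{cases}(0,-1,1),&s=t=0,\\(1,-1,0),&s>0,\\(-1,0,1),&s=0<t,\end{cases}$$
$$f_1(x,y)=\langle x,y-x\rangle,\qquad f_2(x,y)=-f_3(x,y)=\langle G(x),y-x\rangle.$$
Then $f=f_1$ is continuous and 1-strongly monotone, and $x^*=0$. The components $f_2,f_3$ are affine in $y$ and satisfy (ii) for every $\tau\in(0,1]$. So Assumption 1 holds.

Let $\lambda_k\in(0,1)$, $\lambda_k\to0$ and $\sum\lambda_k=\infty$. Start at $x^0=x^*$. In cycle $k$, solve the three subproblems with step $\lambda=\lambda_k$ in any order, which may change from cycle to cycle. The three maps are
$$x\mapsto(1-\lambda)x,\qquad x\mapsto P_C(x-\lambda G(x)),\qquad x\mapsto P_C(x+\lambda G(x)).$$

Suppose that a cycle starts with $s=t=0$. The first of $f_2,f_3$ to be used leaves $z$ unchanged and sets $(s,t)$ to $(\lambda,0)$ or $(0,\lambda)$, respectively. An intervening step with $f_1$ keeps the nonzero entry in $(0,\lambda]$. The second of $f_2,f_3$ then restores $s=t=0$ and replaces $z$ by $\min\{1,z+\lambda\}$.

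Hence $x^k=(1-e_k,0,0)$ for all $k$, where $e_k\ge0$ and
$$e_{k+1}\le\max\{\lambda_k,\ (1-\lambda_k)e_k+\lambda_k^2\}.$$
For $\eta>0$, once $\lambda_k\le\eta$ this gives $(e_{k+1}-\eta)_+\le(1-\lambda_k)(e_k-\eta)_+$. Therefore
$$x^k\to(1,0,0)\ne x^*.$$

The order $1,2,3$ with $\lambda_k=1/(k+2)$ satisfies all hypotheses of [7, Theorem 3.2], so that theorem is false as stated. Reshuffling the three components at random in each cycle fails as well. The effect resembles the spurious stationary points that can arise when generalized gradients of nonsmooth summands are added, see [10].

**Example 4.2.** (*Smooth components*)

Fix any sequence $(i_k,\lambda_k)_{k\ge1}$ with $i_k\in\{1,2,3\}$ and $\lambda_k>0$. We construct a problem that satisfies Assumption 1 with $\tau=1$, has $C^\infty$ components, and on which Algorithm 3.1 with this schedule does not converge strongly to $x^*$.

Choose $\mu\in[1,2]$ with $\mu\lambda_k\ne1$ for all $k$. First consider on $C=\mathbb R$ the problem
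$$f_1(x,y)=\mu x(y-x),\qquad f_2(x,y)=f_3(x,y)=-\tfrac\mu2(y-x),$$
whose solution is $1$. If the schedule fails from the starting point $0$ or $1$, we are done.

Otherwise the run $\sigma_k$ from $0$ tends to $1$. The difference of the two runs is
$$\rho_k=\prod_{l\le k,\ i_l=1}(1-\mu\lambda_l),$$
so $\rho_k\ne0$ and $\rho_k\to0$. The run started from $0$ at time $N$ is $\sigma_k^N=\sigma_k-\sigma_N\rho_k/\rho_N$, and it also tends to $1$. Choose $0=N_0<N_1<\cdots$ such that $\sigma_k^{N_s}\ge1/2$ for all $k\ge N_{s+1}$.

Let $C=H$ have the orthonormal basis $e_0,e_1,\dots,e_1',e_2',\dots$. For $N_s<k\le N_{s+1}$ put $w_k=\frac\mu2e_s+e_k'$. Define $x^0=0$ and
$$x^k=\begin{cases}(1-\mu\lambda_k)x^{k-1},&i_k=1,\\x^{k-1}+\lambda_kw_k,&i_k\ne1.\end{cases}$$
Every coordinate of $x^k$ is eventually a constant multiple of $\rho_k$, and so tends to zero. On the other hand, for $N_{s+1}<k\le N_{s+2}$,
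$$\langle x^k,e_s+e_{s+1}\rangle=\sigma_k^{N_s}\ge\tfrac12.$$
Thus $\|x^k\|>1/3$ for $k>N_1$, and $(x^k)$ has no strongly convergent subsequence.

The points $x^{k-1}$ with $i_k\ne1$ are distinct, because the $e_k'$-coordinate is zero before step $k$ and nonzero afterwards. We can therefore surround them by disjoint balls whose radii tend to zero, and this family of balls is locally finite.

Let $\chi_k:H\to[0,1]$ be smooth, supported in the ball around $x^{k-1}$, and equal to 1 at its center. Put
$$G=\sum_{i_k=3}\chi_kw_k-\sum_{i_k=2}\chi_kw_k.$$
Then $G$ is $C^\infty$ and $\|G\|\le\sqrt2$. The components
$$f_1(x,y)=\mu\langle x,y-x\rangle,\qquad f_2(x,y)=-f_3(x,y)=\langle G(x),y-x\rangle$$
satisfy Assumption 1 with $x^*=0$. The schedule generates exactly the sequence $(x^k)$, which stays away from $x^*$.

## 5. Conclusion

When the Hölder condition is imposed only on the second variable, sequential splitting behaves differently for two and for three components. For two components a deterministic method converges. For $m\ge3$, every deterministic method that forms its subproblems at the current iterate fails on some strongly monotone problem. For fixed $\tau$ and normalized constants, the number of random bits that such methods need is of exact order $\varepsilon^{-(4-2\tau)/\tau}\log(m-1)$, and independent sampling attains it. For $m=3$, deterministic convergence returns if the two Hölder components are monotone or are evaluated at a common first argument.
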